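\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CG}{C_{\mathrm{Glob}}}

\begin{document}
\title{Stability Without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replicable and differentially private algorithms need random bits. Hopkins and Moran related the number of bits to a single parameter of the task, its globally-stable complexity $\CG$. We ask how much stability is available with no random bits. A deterministic algorithm has \emph{stability radius} $r$ if, for every data distribution, on most samples no $r$ adversarial edits change its output.

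We determine the optimal radius. For every task with $0<\CG<\infty$ it is $\Theta(\sqrt{n/\CG})$ as the sample size $n$ grows, with universal constants when the data has no dominant atom. We then show that deterministic stability is equivalent to differential privacy with finitely many random bits. Under a mild condition that any deterministic algorithm requires, a private algorithm with $n$ samples and $\ell$ bits yields radius $r$ with $\tilde O((n+\ell)^3r^2)$ samples on any domain, and with $\tilde O((n+\ell+\log\log|\X|)r^2)$ samples on a finite domain $\X$. The same bounds boost radius one to radius $r$. On bit-string data we also give a permutation-invariant version.

As a consequence, a class has a deterministic PAC learner that withstands a single edit if and only if its Littlestone dimension $d$ is finite, and then $\tilde O(r^2)\poly(d)$ samples withstand $r$ edits. Every infinite Littlestone class is privately learnable from polynomially many samples with exactly $\lceil\log(1/\delta)\rceil$ random bits, and not with fewer.
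\end{abstract}

\section{Introduction}

An analyst who reports a conclusion would like to add that it does not hinge on a few records. The most literal form of this promise is that no change to $r$ records alters the output. Only a constant function keeps this promise on every dataset, so the standard notions of stability, differential privacy \cite{DMNS} and replicability \cite{ILPS}, are defined for randomized algorithms. Hopkins and Moran \cite{HM} measured how much randomness these notions consume. Write $2^{-\CG}$ for the best probability with which a deterministic algorithm for the task repeats its answer on a fresh sample. They proved that replicability needs $\CG$ shared bits, up to one bit, and gave related bounds for privacy.

For statistical tasks there is another way to relax the literal promise. We can keep the algorithm deterministic, keep the distribution and the edits worst-case, and allow the promise to fail on a small fraction of samples. This is easy to achieve at a distribution where one answer is much more likely than all others, by a vote over subsamples \cite{TS}. But $\CG$ says precisely that such distributions are not the whole story. Every algorithm has a distribution at which no answer has probability much above $2^{-\CG}$. There the algorithm must break a tie among many answers, with no coins, in a way that an adversary who sees everything cannot overturn.

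We show that this can be done, and that $\CG$ determines how well. We also show that the resulting notion is as powerful as differential privacy with finitely many random bits.

\subsection{Main Results}

A \textbf{statistical task} $\M$ has a data domain $\X$, an output domain $\Y$, a family of distributions on $\X$, and a set $G_D\subseteq\Y$ of accepted answers for each $D$ in the family. For $f:\X^n\to\Y$, the \textbf{radius} $\rad_f(S)$ is the largest $r\le n$ such that $f(S')=f(S)$ whenever $S'$ differs from $S$ in at most $r$ coordinates. We call $f$ \textbf{$(r,\beta)$-stable} if
\[
\forall D:\quad \Pr_{S\sim D^n}\big[f(S)\in G_D\ \text{ and }\ \rad_f(S)\ge r\big]\ge 1-\beta .
\]

One regularity parameter appears throughout. For $0<\gamma\le 1/2$, a task is \textbf{weakly $\gamma$-tolerant} if for each $x\in\X$ one answer is accepted by all $D$ with $D(x)>1-\gamma$. This holds with $\gamma=1/2$ if no distribution has an atom heavier than $1/2$. Some such condition is necessary: if a deterministic $f$ on $n$ samples errs with probability at most $1/2$, then $f(x,\dots,x)$ witnesses it with $\gamma=1/(2n)$.

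Our first result finds the best radius. Let $R_\M(\rho)$ be the supremum of those $t$ for which a deterministic algorithm solving $\M$ has radius at least $t\sqrt n$ with probability at least $1-\rho$, for all $D$ and all large $n$.

\begin{theorem}[The Stability Radius (Theorem~\ref{thm:radius})]\label{intro:radius}
There are universal constants $c_1,c_2>0$ such that for every weakly $\gamma$-tolerant task with $\CG>0$ and every $0<\rho\le1/2$,
\[
c_1\rho\sqrt{\frac{\gamma}{\CG}}\ \le\ R_\M(\rho)\ \le\ c_2\rho\sqrt{\frac{1}{\CG}} .
\]
\end{theorem}

So a radius of order $\sqrt n$ is attainable exactly when $\CG<\infty$, and for constant $\gamma$ the number of shared bits needed for replicability is $\Theta(R_\M(1/2)^{-2})$. As an example, estimating the biases of $d$ coins to a fixed small accuracy has $\CG=\Theta(\log d)$ \cite{DPVV}. Rounding each empirical mean gives radius about $\sqrt n/d$ in the worst case. The optimum is $\Theta(\sqrt{n/\log d})$.

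Theorem~\ref{intro:radius} is asymptotic, and its algorithm needs $n$ to be exponential in $\CG$. Our second result is a sample-efficient boosting theorem. It starts either from privacy or from resistance to a single edit.

\begin{theorem}[Boosting to Deterministic Stability (Informal Theorems~\ref{thm:boost} and~\ref{thm:sym})]\label{intro:boost}
Fix $\beta$ and $\gamma$. Suppose a weakly $\gamma$-tolerant task has either
\begin{itemize}
\item a $(1,\beta^2/n)$-DP algorithm with $n$ samples, $\ell$ random bits and error probability $\beta$, or
\item a $(1,\beta)$-stable algorithm with $n$ samples (put $\ell=0$).
\end{itemize}
Then for every $r$ it has an $(r,O(\beta))$-stable algorithm on $N$ samples, as follows.
\begin{enumerate}
\item \textbf{(Any domain):} $N=\tilde O\big((n+\ell)^3r^2\big)$.
\item \textbf{(Finite domain):} $N=\tilde O\big((n+\ell+\log\log|\X|)\,r^2\big)$.
\item \textbf{(Unordered data):} If $\X=\{0,1\}^b$, and the distributions in any total variation ball of radius $\gamma$ share an accepted answer, then the algorithm can be made permutation-invariant with $N=r^2\poly(n,\ell,b)$.
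\end{enumerate}
\end{theorem}

In the other direction, propose-test-release \cite{DL,TS} turns radius $O(\log(1/\delta)/\varepsilon)$ into $(\varepsilon,\delta)$-privacy. On finite domains, therefore, the least $n+\ell$ over private algorithms equals the sample complexity of radius one, up to logarithmic factors, an additive $\log\log|\X|$, and a constant factor in $\beta$. The second quantity does not refer to noise or to randomized algorithms. Going around this loop also removes almost all the randomness from a private algorithm.

\begin{theorem}[DP Complexity (Informal Corollary~\ref{cor:dp})]\label{intro:dp}
Under either hypothesis of Theorem~\ref{intro:boost}, and on any domain, the task has an $(\varepsilon,\delta)$-DP algorithm with $\poly(n,\ell,1/\varepsilon,\log(1/\delta))$ samples, error probability $O(\beta)$, and $\lceil\log(1/\delta)\rceil$ random bits. With probability $1-O(\beta)$ over the sample, the output does not depend on these bits. No algorithm uses fewer bits, unless some finite set of outputs contains an accepted answer for every distribution.
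\end{theorem}

Privacy here is the usual worst-case guarantee. For comparison, the transformation in \cite[Theorem 5.1]{HM} uses about $\CG+\log(1/\varepsilon)+\log(1/\delta)$ bits, and its sample overhead is exponential in $\CG$. Their lower bound of $\CG-O(1)$ bits assumes $\varepsilon\lesssim1/\sqrt{N\log N}$ for an algorithm on $N$ samples. Theorem~\ref{intro:dp} shows that with polynomially many more samples the dependence on $\CG$ disappears.

\subsubsection{Deterministic Stability in PAC Learning}

For binary classification these results give a dichotomy. Either no learner withstands one edit, or some learner withstands about $\sqrt n$ of them.

\begin{theorem}[Stable Agnostic Learning (Informal Theorem~\ref{thm:pac})]\label{intro:pac}
Let $H$ have Littlestone dimension $d$, and let $\alpha$ be a small excess error. If $d<\infty$, then $H$ has
\begin{enumerate}
\item a deterministic $(r,\beta)$-stable agnostic learner with $\tilde O(r^2)\poly(d,1/\alpha,1/\beta)$ samples, and
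\item an $(\varepsilon,\delta)$-DP agnostic learner with $\poly(d,1/\alpha,1/\beta,1/\varepsilon,\log(1/\delta))$ samples and $\lceil\log(1/\delta)\rceil$ random bits. This number of bits is optimal whenever $H$ is infinite.
\end{enumerate}
If $d=\infty$, then no learner is $(1,\beta)$-stable for any $\beta<1$.
\end{theorem}

\subsection{Discussion and Open Problems}

\paragraph{Internal and External Randomness:} Hopkins and Moran argue that privacy must not rest on the randomness of the sample, since the sample may be corrupted. Our private algorithms respect this. The randomness of the data is used only for accuracy, and privacy holds for every pair of neighboring datasets. What our results show is that $\lceil\log(1/\delta)\rceil$ bits are all that must come from a trusted source.

\paragraph{Open Problems:} On general domains our algorithms use the order of the sample. Is radius $\Omega(\sqrt n)$ attainable by a permutation-invariant algorithm for every task with $\CG<\infty$? Can the cubic overhead in Theorem~\ref{intro:boost} be made nearly linear on infinite domains? Finally, the transformations behind that theorem take exponential time, and we do not know for which private algorithms this can be avoided.

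\subsection{Further Related Work}

\paragraph{Stability to Edits:} The radius is the distance to instability of Thakurta and Smith \cite{TS}, which builds on Dwork and Lei \cite{DL}. These works give private algorithms that are accurate on inputs where the radius happens to be large. We show how to make it large for all distributions. Sensitivity to dropping a few records is studied in statistics \cite{BGM}. Certified defenses against poisoning \cite{LF,GKMa} fix the prediction at a test point, while we fix the entire output. Concentration of measure is known to give $O(\sqrt n)$-edit attacks on learners \cite{MDM}, and a similar barrier holds for coin flipping \cite{GKP}. Theorem~\ref{intro:radius} identifies the dependence on the task and matches it.

\paragraph{Randomness Complexity:} Global stability is due to \cite{BLM} and certificate complexity to \cite{DPVV}; see also \cite{CMY}. Agnostic global stability of Littlestone classes was proved in \cite{HM,BGHH}. Canonne, Su and Vadhan \cite{CSV} introduced the randomness complexity of privacy. The subsequent works \cite{Ghe,KP,GKKM} concern linear queries. Privacy implies replicability with quadratic sample overhead on finite output spaces, and this overhead is necessary \cite{BGH}; see also \cite{KKMV}. Those reductions use shared random bits for correlated sampling.

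\paragraph{Randomness from the Input:} Extracting coins from the input is an old idea \cite{vN,GW}. Cohen et al.\ \cite{CKM} use it for adaptive data analysis against bounded analysts. In our setting the extracted value must also survive adversarial edits. Bogdanov and Mossel \cite{BM} study the corresponding question for random noise.

\subsection{Technical Overview}

\paragraph{The Stability Radius:} Some distribution splits the sample space into cells of measure at most about $2^{-\CG}$. By isoperimetry, a set this small grows at rate $\sqrt{\CG/n}$ per edit, which gives the upper bound. For the algorithm we reduce the task to choosing among $O(2^{\CG})$ scores. We add nearly Gaussian noise to them, computed from comparisons between samples. The noise has size $\sqrt n$, one edit moves it by $O(1)$, and the winner leads by about $\sqrt{n/\CG}$.

\paragraph{Boosting:} We run the given algorithm on many subsamples and record its votes as an exponentially large set of ballots. Removing a few records destroys few ballots, and independent samples produce nearly the same set. It remains to select one ballot stably. On a finite domain we hash the ballots, with a seed extracted stably from the data. On an infinite domain no finite seed can hash all possible ballots. Instead, each block of data hashes a ballot by its \emph{rank} in that block's own set. Different blocks disagree about ranks, but this does not matter. Adding the bits from the first $M$ blocks that hold a ballot gives scores that are pairwise independent, and that move by at most one when a block is corrupted. We select a ballot from the far tail of these scores.

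\subsection*{Roadmap}
Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:radius} proves Theorem~\ref{intro:radius}. Sections~\ref{sec:boost} and~\ref{sec:sym} prove Theorem~\ref{intro:boost}. Section~\ref{sec:dp} treats DP complexity and Section~\ref{sec:pac} treats PAC learning.

\section{Preliminaries}\label{sec:prelim}

The domains $\X$ and $\Y$ are arbitrary sets with fixed total orders. To avoid measurability questions, all distributions are countably supported. Algorithms may output a symbol $\bot$ that is never accepted. An \emph{edit} replaces one coordinate of a sample by any element of $\X$. We write $\log$ for the base-two logarithm, and $\tilde O(u)$ for $O(u\log^{O(1)}(2u))$. Hidden constants are universal unless stated otherwise.

\subsection{Notions of Stability}

An algorithm has \emph{error probability} $\beta$ if for every $D$ its output lies outside $G_D$ with probability at most $\beta$. A sequence $f_n:\X^n\to\Y$ \emph{solves} $\M$ if its error probability tends to zero. We set $R_\M(\rho)=0$ if there is no such sequence.

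\begin{definition}[Global Stability]
Call $\eta>0$ \emph{admissible} if for every $\beta>0$ there are $n$ and $f:\X^n\to\Y$ with error probability $\beta$ such that $\max_y\Pr_{S\sim D^n}[f(S)=y]\ge\eta$ for every $D$. Then $\CG$ is the infimum of $\log(1/\eta)$ over admissible $\eta$, and is $\infty$ if there is none.
\end{definition}

This agrees with the definition by collision probability \cite[Theorem 3.2]{HM}. If some $\eta>1/2$ is admissible, then a majority vote shows that $\CG=0$, and that vote has radius linear in $n$. So $\CG>0$ implies $\CG\ge1$.

\begin{definition}[Differential Privacy]
A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all sets $O$ and all $S,S'$ that differ by one edit. It uses $\ell$ random bits if it is a function of $S$ and a uniform $\omega\in\{0,1\}^\ell$. The DP complexity $C_{DP}(N,\beta,\varepsilon,\delta)$ is the least such $\ell$ over algorithms with $N$ samples and error probability $\beta$.
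\end{definition}

\begin{definition}[Tolerance]
Let $0<\gamma\le1/2$. A task is \emph{$\gamma$-tolerant} if for every distribution $P$ on $\X$ there is an answer $y_P$ accepted by every $D$ in the family with $d_{TV}(D,P)<\gamma$. It is \emph{weakly $\gamma$-tolerant} if this holds whenever $P$ is a point mass.
\end{definition}

\subsection{Coins from Data}\label{sec:coins}

Call $D$ \emph{spread} if $\max_xD(x)\le1-\gamma/4$. We first deal with distributions that are not spread. We use the standard fact that a binomial variable with variance $V$ takes each value with probability $O(1/\sqrt V)$.

\begin{lemma}[Atom Test]\label{lem:atom}
For $S\in\X^n$, let $g(S)=x$ if all but at most $\gamma n/2$ entries of $S$ equal $x$, and let $g(S)=\star$ if there is no such $x$. For every $D$ and $r\ge1$:
\begin{enumerate}
\item except with probability $O(e^{-\Omega(\gamma n)})$, the outcome $x$ implies $D(x)>1-\gamma$ and the outcome $\star$ implies that $D$ is spread;
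\item $\Pr[\rad_g(S)<r]=O(r/\sqrt{\gamma n})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second claim is trivial unless $r\le\gamma n/8$, so assume this when proving it. Let $Z_x$ count the entries different from $x$. Consider the event that some $x$ with $D(x)\le1-\gamma$ has $Z_x\le3\gamma n/4$. Such an $x$ fills more than half of the positions. By symmetry, the event is at most twice as likely as the event that the first entry is such an $x$. By a Chernoff bound its probability is $O(e^{-\Omega(\gamma n)})$.

Outside this event, the only possible values of $g$ within $r$ edits are $\star$ and the unique $x^*$ with $D(x^*)>1-\gamma$, if it exists. If $D$ is not spread, then $Z_{x^*}\le3\gamma n/8$ except with probability $e^{-\Omega(\gamma n)}$, and both claims follow. If $D$ is spread and $x^*$ exists, then both outcomes are valid. Also $Z_{x^*}$ has variance at least $\gamma n/8$, so it lies within $r$ of $\gamma n/2$ with probability $O(r/\sqrt{\gamma n})$.
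\end{proof}

For a weakly tolerant task we run this test on a separate part of the sample. If it returns $x$, we output the answer assigned to the point mass at $x$. It then suffices to analyze the rest of the algorithm for spread $D$.

The \emph{sign} of a pair of samples $(x,x')$ is $1$, $0$ or $-1$ according as $x<x'$, $x=x'$ or $x>x'$. It is symmetric, and for spread $D$ it is nonzero with probability at least $\gamma/4$. Following von Neumann \cite{vN}, we make one \emph{coin} from a group of $\lceil(4/\gamma)\ln(k/\beta)\rceil$ pairs by taking the first nonzero sign, with a default value if there is none. Then $k$ coins from disjoint groups are within total variation distance $\beta$ of uniform, and an edit changes at most one of them.

\section{Global Stability and the Stability Radius}\label{sec:radius}

\begin{theorem}[The Stability Radius]\label{thm:radius}
Let $\M$ have $0<\CG\le\infty$, and let $0<\rho\le1/2$. Then $R_\M(\rho)=O(\rho/\sqrt{\CG})$. If $\M$ is weakly $\gamma$-tolerant, then $R_\M(\rho)=\Omega(\rho\sqrt{\gamma/\CG})$.
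\end{theorem}

We begin with the upper bound. Let $I=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function. It is concave on $[0,1]$, vanishes at both ends, and satisfies $I''=-1/I$. For $a\le1/2$ we have $I(a)=\Omega(a\sqrt{\log(1/a)})$. For $A\subseteq\X^n$, let $\partial A$ be the set of points whose Hamming ball of radius one meets both $A$ and its complement. The next inequality is of a known type \cite{Bob,BG}. We include a proof, by Bobkov's inductive method, to cover arbitrary product spaces.

\begin{lemma}\label{lem:iso}
For every $D$ and $A\subseteq\X^n$, we have $n\cdot D^n(\partial A)^2\ge2I(D^n(A))^2$.
\end{lemma}
\begin{proof}
We use induction, the case $n=0$ being trivial. Let $A_x\subseteq\X^{n-1}$ be the slice with last coordinate $x$. Put $a=D^{n-1}(A_x)$ for $x\sim D$, and $\bar a=\E a$. We may assume $0<\bar a<1$.

Since $\partial A\supseteq\partial A_x\times\{x\}$, induction gives $(n-1)D^n(\partial A)^2\ge2(\E I(a))^2$. Since $\partial A\supseteq(A_x\triangle A_{x'})\times\X$ for all $x,x'$, we also have $D^n(\partial A)\ge\sup a-\inf a\ge2\sqrt{\Var a}$. Hence
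\[
n\cdot D^n(\partial A)^2\ge2(\E I(a))^2+4\Var a .
\]
Concavity gives $I(\bar a+s(a-\bar a))\ge(1-s)I(\bar a)$, so by Taylor's formula
\[
I(\bar a)+I'(\bar a)(a-\bar a)-I(a)=(a-\bar a)^2\int_0^1\frac{(1-s)\,ds}{I(\bar a+s(a-\bar a))}\le\frac{(a-\bar a)^2}{I(\bar a)} .
\]
Taking expectations, $I(\bar a)\,\E I(a)\ge I(\bar a)^2-\Var a$. Therefore
\[
(\E I(a))^2\ge2I(\bar a)\,\E I(a)-I(\bar a)^2\ge I(\bar a)^2-2\Var a ,
\]
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius} (Upper Bound)]
Let $(f_n)$ solve $\M$ and have radius at least $r=\lceil t\sqrt n\rceil$ with probability $1-\rho$. Fix $2^{-\CG}<\eta<1$. Since $\eta$ is not admissible, for every large $n$ there is a $D$ such that every cell $V_y=f_n^{-1}(y)$ has measure less than $\eta$ under $\mu=D^n$.

Let $W_y$ be the set of points of $V_y$ with radius at least $r$, and let $W_y^j$ be its $j$-neighborhood. For $j\le r$ we have $W_y^j\subseteq V_y$. Also $\partial W_y^j\subseteq W_y^{j+1}\setminus W_y^{j-1}$. So the $\lfloor r/2\rfloor$ sets $\partial W_y^j$ with odd $j<r$ are disjoint subsets of $V_y\setminus W_y$. Concavity gives $I(a)\ge aI(\eta)/\eta$ for $a\le\eta$. By Lemma~\ref{lem:iso},
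\[
\mu(V_y\setminus W_y)\ge\lfloor r/2\rfloor\sqrt{2/n}\;\frac{I(\eta)}{\eta}\;\mu(W_y).
\]
Sum over $y$. The left side totals at most $\rho$, and $\sum_y\mu(W_y)\ge1/2$. Letting $n\to\infty$ gives $t\le2\sqrt2\,\rho\,\eta/I(\eta)$. Now let $\eta$ decrease to $2^{-\CG}\le1/2$.
\end{proof}

The algorithm relies on a standard estimate for noisy maxima.

\begin{lemma}\label{lem:gap}
Let $Z_1,\dots,Z_J$ be independent standard Gaussians, and let $a\in\mathbb R^J$ and $s>0$. The largest of the numbers $a_j+Z_j$ exceeds all the others by more than $s$ with probability at least $1-s\sqrt{2\ln J}-s^2/2$.
\end{lemma}
\begin{proof}
Let $j^*$ be the maximizer. Index $j$ wins by more than $s$ exactly when it still wins after $Z_j$ is replaced by $Z_j-s$. By a change of measure this has probability $\E[\mathbf 1_{j^*=j}\,e^{-sZ_j-s^2/2}]$. Sum over $j$, and use $e^{-u}\ge1-u$ and $\E\max_jZ_j\le\sqrt{2\ln J}$.
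\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius} (Lower Bound)]
Assume $\CG<\infty$ and put $\eta=2^{-\CG-1}$. Fix an algorithm $f_0$ that witnesses the admissibility of $\eta$ with error probability $\eta/4$. Let $J$ be the power of two in $[2/\eta,4/\eta)$, so that $\ln J=O(\CG)$. Let $t=c\rho\sqrt{\gamma/\CG}$ for a small constant $c$, and let $r=\lceil t\sqrt n\rceil$. All limits below are as $n\to\infty$ with the task fixed, and are uniform in $D$.

Split the sample into three equal parts. The first is used for the atom test. It errs with probability $o(1)$ and has radius less than $r$ with probability at most $\rho/3$. So let $D$ be spread.

On the second part, run $f_0$ on as many disjoint blocks as possible, say $T$. Let $N_1\ge N_2\ge\cdots$ be the frequencies of the outputs, padded with zeros. For $j\le J$ put
\[
F_j=\max\{N_j,\eta T/2\}-\max\{N_{j+1},\eta T/2\}.
\]
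On the third part, compute a vector $\xi$ of $m=n/6-O(J)$ signs, where $J$ divides $m$. Let $u_1,\dots,u_J\in\{\pm1\}^m$ be the rows of a $J\times J$ Hadamard matrix, repeated periodically, and put $Z_j=\langle u_j,\xi\rangle$. Let $j^*$ maximize $F_j+Z_j$. Output the least of the $j^*$ most frequent outputs of $f_0$.

With probability $1-o(1)$, we have $N_1\ge3\eta T/4$, fewer than $\eta T/2$ runs err, and all $|Z_j|\le n^{2/3}$. Assume this. Since $N_{J+1}<\eta T/2$, the $F_j$ sum to $N_1-\eta T/2\ge\eta T/4$. Hence $F_{j^*}\ge\eta T/(4J)-2n^{2/3}>2r$. It follows that each of the top $j^*$ outputs occurs more than $\eta T/2$ times, and so is accepted. It also follows that $N_{j^*}-N_{j^*+1}>2r$, so $r$ edits cannot change the set of top $j^*$ outputs.

One edit changes each $F_j+Z_j$ by at most $2$. So $r$ edits cannot change $j^*$ if it wins by more than $4r$. Condition on $F$, and let $\pi\ge\gamma/4$ be the probability that a sign is nonzero. The vector $Z/\sqrt{\pi m}$ has identity covariance and is a normalized sum of $m/J$ bounded i.i.d.\ vectors. Winning by more than $4r$ is a disjoint union of $J$ convex events. By the multivariate Berry--Esseen theorem for convex sets \cite{Ben}, its probability is within $o(1)$ of the Gaussian value. Apply Lemma~\ref{lem:gap} with $s=4r/\sqrt{\pi m}\le20t/\sqrt\gamma$. For small $c$ the failure probability is at most $\rho/3+o(1)$.
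\end{proof}

\section{Boosting to Deterministic Stability}\label{sec:boost}

\begin{definition}
An \emph{$(n,\ell,\beta)$-source} for $\M$ is one of the following:
\begin{enumerate}
\item[(a)] a $(1,\beta^2/n)$-DP algorithm $\mathcal A$ with $n$ samples, $\ell$ random bits and error probability $\beta$;
\item[(b)] a $(1,\beta)$-stable algorithm $f$ with $n$ samples, in which case $\ell=0$.
\end{enumerate}
\end{definition}

\begin{theorem}[Stability Boosting]\label{thm:boost}
Let $\M$ be weakly $\gamma$-tolerant and have an $(n,\ell,\beta)$-source. For every integer $r\ge1$ it has an $(r,O(\beta))$-stable algorithm on $N$ samples, where:
\begin{enumerate}
\item $N=\tilde O\big((n+\ell)^3r^2/(\gamma\beta^4)\big)$ in general;
\item $N=\tilde O\big((n+\ell+\lambda)r^2/(\gamma\beta^2)\big)$ if $\lambda=\log\log(2+\min\{|\X|,|\Y|\})$ is finite.
\end{enumerate}
\end{theorem}

We may assume $\beta\le1/2$. In both parts we spend $O(r^2/(\gamma\beta^2))$ samples on the atom test and assume that $D$ is spread.

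\subsection{Ballots}

Arrange $nm$ samples in an $n\times m$ array $S$. A \emph{transversal} $T$ picks one cell from each row, and gives a sample $S_T\in\X^n$. There are $K=m^n2^\ell$ pairs $(T,\omega)$ with $\omega\in\{0,1\}^\ell$. In case (a), the pair votes for $\mathcal A(S_T;\omega)$. In case (b), it votes for $f(S_T)$ if $\rad_f(S_T)\ge1$, and abstains otherwise. Let $v(y)$ be the number of votes for $y$. The set of \emph{ballots} is
\[
B(S)=\{(y,t):1\le t\le v(y)\}\subseteq\Y\times[K].
\]
We order ballots lexicographically, and to output the ballot $(y,t)$ means to output $y$. Let $\cG=G_D\times[K]$. Each $S_T$ has law $D^n$, so
\begin{equation}\label{eq:good}
|B(S)|\le K\qquad\text{and}\qquad\E|B(S)\cap\cG|\ge(1-\beta)K .
\end{equation}
For a set $R$ of cells, define $B(S-R)\subseteq B(S)$ in the same way, using only transversals that avoid $R$. It does not depend on the entries in $R$.

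\begin{lemma}[Overlap]\label{lem:overlap}\leavevmode
\begin{enumerate}
\item If $m\ge r/\beta$, then all but $7\beta K$ elements of $B(S)$ lie in $\bigcap_{|R|\le2r}B(S-R)$.
\item If $m\ge n/\beta^2$ and $S,S'$ are independent arrays, then $\E|B(S)\triangle B(S')|\le6\beta K$.
\end{enumerate}
\end{lemma}

For private sources, the second item is a form of the known passage from privacy to stability in total variation \cite{BGH,KKMV}.

\begin{proof}
Let $v_u(y)$ count the votes for $y$ whose transversal uses cell $u$. We claim there are nonnegative $\bar v(y)$ and $\Delta_u(y)$ with
\begin{equation}\label{eq:cell}
v_u(y)\le\frac{\bar v(y)}m+\Delta_u(y),\qquad\sum_y\bar v(y)\le3K,\qquad\sum_{u,y}\Delta_u(y)\le\beta^2K .
\end{equation}
In case (a), take $\bar v=3v$ and $\Delta_u=(v_u-3v/m)_+$. For cells $u,u'$ in the same row and $O\subseteq\Y$, privacy gives $v_u(O)\le3v_{u'}(O)+\beta^2K/(nm)$. Average over $u'$ and take $O=\{\Delta_u>0\}$. This gives $\sum_y\Delta_u(y)\le\beta^2K/(nm)$, and there are $nm$ cells. In case (b), take $\Delta_u=0$ and let $\bar v(y)$ count all transversals with $f(S_T)=y$. A vote for $y$ through $u$ yields $m$ such transversals, by moving $u$ within its row. Different votes yield different transversals, so $mv_u\le\bar v$.

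By \eqref{eq:cell}, removing any $2r$ cells costs $y$ at most $2r\bar v(y)/m+\sum_u\Delta_u(y)$ votes. The sum of these bounds over $y$ is at most $(6r/m+\beta^2)K$, which proves the first item.

For the second item, note that $v-v_u$ does not depend on cell $u$, and that $\sum_uv_u=nv$. Fix $y$ and read $0/0$ as $0$. The Efron--Stein inequality and \eqref{eq:cell} give
\[
\Var\sqrt v\le\E\sum_u\big(\sqrt v-\sqrt{v-v_u}\big)^2\le\E\sum_u\frac{v_u^2}{v}\le\E\Big[\frac{n\bar v}m+\sum_u\Delta_u\Big].
\]
So $\sum_y\Var\sqrt{v(y)}\le4\beta^2K$. Let $v'$ count the votes in $S'$. By Cauchy--Schwarz,
\[
\E\sum_y|v-v'|\le\Big(\E\sum_y(\sqrt v-\sqrt{v'})^2\Big)^{1/2}\Big(\E\sum_y(\sqrt v+\sqrt{v'})^2\Big)^{1/2}\le\sqrt{8\beta^2K\cdot4K}\le6\beta K.\qedhere
\]
\end{proof}

\subsection{Isolation and Binomial Tails}

We select ballots by isolation, as in \cite{VV}. There are $J=\lceil64\ln(1/\beta)\rceil$ independent rounds, and each round marks some ballots. We take the first round that marks anything and output its least marked ballot. If there is no such round we output $\bot$.

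\begin{lemma}[Isolation]\label{lem:isolate}
Let $\cC$ be a set with $K/2\le|\cC|\le2K$, and let $\frac1{16K}\le p\le\frac1{8K}$. Suppose that in each round every element of $\cC$ is marked with probability $p$, and every two are both marked with probability at most $2p^2$. Suppose also that each round is \emph{spoiled} with probability at most $\theta$, where this event depends only on that round. Then with probability at least $1-\beta-64\theta$, some round marks an element of $\cC$, and no round up to and including the first such round is spoiled.
\end{lemma}
\begin{proof}
By inclusion-exclusion, a round marks an element of $\cC$ with probability at least $p|\cC|(1-p|\cC|)\ge1/64$. So all rounds miss $\cC$ with probability at most $\beta$. The probability that the first $j-1$ rounds miss $\cC$ and round $j$ is spoiled is at most $(63/64)^{j-1}\theta$. Sum over $j$.
\end{proof}

Write $Q(t)=\Pr[\Bin(M,1/2)\ge t]$. The next lemma says that a binomial variable which reaches a far threshold usually passes it with room to spare.

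\begin{lemma}\label{lem:tail}
There is a constant $c_0$ such that the following holds. Let $p_0\le1/4$ and $M\ge c_0r^2\ln(1/p_0)/\beta^2$. Then there is an integer $\tau\ge M/2$ with
\[
p_0/2\le Q(\tau)\le p_0\qquad\text{and}\qquad Q(\tau+r)\ge(1-\beta)Q(\tau-r).
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the least integer with $Q(\tau)\le p_0$. Then $\tau\ge M/2$. Put $s=\sqrt{M\ln(1/p_0)}\ge\sqrt M$. For large $c_0$, Hoeffding's inequality gives $\tau+r\le M/2+s/\sqrt2+1+r\le M/2+s$.

Let $\phi$ be the mass function. For $0\le t\le M/2+2s$ we have $\phi(t+1)/\phi(t)=(M-t)/(t+1)\ge1-10s/M$. Now let $0\le t\le M/2+s$ and $0\le j\le M/(20s)$. Since $j\le s$, we get $\phi(t+j)\ge\phi(t)/2$. Summing over $j$ gives $\phi(t)\le(40s/M)Q(t)$, that is, $Q(t+1)\ge(1-40s/M)Q(t)$. Apply this $2r$ times, and note that $80rs/M\le\beta$ for large $c_0$. Finally, $Q(\tau)\ge(1-\beta)Q(\tau-1)\ge p_0/2$.
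\end{proof}

\subsection{Arbitrary Domains}

\begin{proof}[Proof of Theorem~\ref{thm:boost} (Item 1)]
Take $m=\lceil n/\beta^2\rceil$ and $\kappa=\lceil\log K\rceil$. Apply Lemma~\ref{lem:tail} with $p_0=1/(8K)$ and the least allowed $M$, and put $p=Q(\tau)$.

\emph{The algorithm.} Split the data into $2M$ blocks. Block $i$ supplies an array with ballot set $B_i$. From separate samples it also supplies $J(\kappa+1)$ coins, which define an affine function $\mathbb F_2^\kappa\to\mathbb F_2$ for each round. We say that block $i$ \emph{holds} $z$ if $z\in B_i$. In a given round, the block gives each ballot it holds a bit, namely the value of its affine function at the rank of that ballot in $B_i$. The \emph{score} of $z$ is the integer sum of the bits it receives from its first $M$ holders, or from all its holders if there are fewer. A ballot is marked if its score is at least $\tau$. We output a ballot by isolation.

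\emph{Scores.} We treat the coins as uniform, at a cost of $\beta$. Condition on the sets $B_i$. Distinct ballots have distinct ranks in any block that holds both, and a random affine function takes independent uniform values at two distinct points. So scores are pairwise independent. A ballot with $\nu(z)$ holders has score distributed as $\Bin(\min\{\nu(z),M\},1/2)$.

Replacing one block changes every score by at most one. Indeed, let $s$ be the sum of the bits that $z$ receives from its first $M-1$ holders among the other blocks. Whatever the replaced block contains, the score of $z$ is $s$ or $s+1$.

\emph{Most ballots have many holders.} Put
\[
\cC=\{z\in\cG:\nu(z)\ge M\},\qquad\cU=\{z:\nu(z)\ge M/4\},\qquad\Lambda=2MK-\sum_{z\in\cC}\nu(z).
\]
Since $\sum_z\nu(z)\le2MK$, we have $\Lambda\ge0$ and
\[
K-\frac{\Lambda}{2M}\le|\cC|\le2K,\qquad|\cU\setminus\cC|\le\frac{4\Lambda}M .
\]
The ballots with fewer than $M$ holders satisfy
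\[
\sum_{z:\,\nu(z)<M}\nu(z)\le\frac1M\sum_z\nu(z)(2M-\nu(z))=\frac1M\sum_{i<i'}|B_i\triangle B_{i'}| .
\]
By Lemma~\ref{lem:overlap}, the right side has expectation at most $12\beta MK$. Together with \eqref{eq:good}, this gives $\E\Lambda\le14\beta MK$. In particular $|\cC|\ge K/2$ except with probability $14\beta$.

\emph{Stability and correctness.} Call a round spoiled if a ballot outside $\cC$ has score at least $\tau-r$, or a ballot in $\cC$ has score in $[\tau-r,\tau+r)$. Since $\tau-r\ge M/4$, only ballots in $\cU$ can spoil a round. Lemma~\ref{lem:tail} gives $Q(\tau-r)\le2p$ and $Q(\tau-r)-Q(\tau+r)\le2\beta p$. So a round is spoiled with probability at most
\[
2p|\cU\setminus\cC|+2\beta p|\cC|\le\frac{\Lambda}{MK}+\frac\beta2 .
\]
In an unspoiled round the marked set lies in $\cC$, and $r$ edits do not change it. Apply Lemma~\ref{lem:isolate} and average over the sets $B_i$. With probability $1-O(\beta)$ the output is accepted and has radius at least $r$.

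\emph{Samples.} We have $\kappa=O(n\log(n/\beta)+\ell)$ and $M=O(\kappa r^2/\beta^2)$. A block uses $O(n^2/\beta^2)$ samples for its array, and $O(J\kappa\log(MJ\kappa/\beta)/\gamma)$ for its coins. The stated bound follows.
\end{proof}

\subsection{Finite Domains}

If $\X$ is finite, restrict $\Y$ to the at most $|\X|^n2^\ell$ outputs of the source. So we may assume that $\Y$ is finite, with $\log\log(2+|\Y|)=O(\lambda+\log(n+\ell))$. Ballots can now be hashed by name, in the manner of min-wise sampling \cite{Bro}.

\begin{lemma}[Seeded Selection]\label{lem:seed}
For some $k=O(J(\log K+\log\log(2+|\Y|)))$ there are maps $\sel_\sigma$, indexed by $\sigma\in\{0,1\}^k$, with the following property. Let $\cC\subseteq\cU\subseteq\Y\times[K]$ and $K/2\le|\cC|\le2K$. With probability at least $1-\beta-8|\cU\setminus\cC|/K$ over $\sigma$, the value $\sel_\sigma(B)$ is the same element of $\cC$ for all $B$ with $\cC\subseteq B\subseteq\cU$.
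\end{lemma}
\begin{proof}
Let $p\in[\frac1{16K},\frac1{8K}]$ be a power of two, let $d=\lceil\log(K|\Y|)\rceil$, and let $q$ be the least power of two with $q\ge d/p$. Encode the ballots $z$ by distinct polynomials $P_z$ over $\mathbb F_q$ of degree less than $d$. In each round the seed supplies $a,a',a''\in\mathbb F_q$. A ballot $z\in B$ is marked if $a'P_z(a)+a''$ lies in a fixed set of size $pq$. This has probability $p$, and two ballots are both marked with probability at most $p^2+pd/q\le2p^2$. Call a round spoiled if it would mark an element of $\cU\setminus\cC$, and apply Lemma~\ref{lem:isolate}.
\end{proof}

We obtain the seed by random ball carving \cite{CKR} in the Hamming cube; compare \cite{BM}.

\begin{lemma}[Stable Extraction]\label{lem:ext}
For $k\ge1$ and some $M=O((k+\log(1/\beta))r^2/\beta^2)$ there is a map $\Ext:\{0,1\}^M\to\{0,1\}^k$ with the following property. On a uniform input, its output is within total variation distance $\beta$ of uniform, and its radius is at least $r$ with probability at least $1-\beta$.
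\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tail} with $p_0=\beta2^{-k}$. Draw an infinite sequence of uniform centers in $\{0,1\}^M$. Assign each point $\xi$ to the first center that agrees with it in at least $\tau$ places. Consider the first center that agrees with $\xi$ in at least $\tau-r$ places. With probability $Q(\tau+r)/Q(\tau-r)\ge1-\beta$ it agrees in at least $\tau+r$ places, and then the whole ball of radius $r$ around $\xi$ is assigned to it. Fix centers that cover the cube and for which this holds for at least a $1-\beta$ fraction of the points.

Each cell has measure at most $p_0$. Distribute the cells among $2^k$ bins, always adding to a lightest bin. The final loads differ by at most $p_0$, so each is within $\beta2^{-k}$ of $2^{-k}$. Let $\Ext(\xi)$ be the bin of $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost} (Item 2)]
Use a single array $S$ with $m=\lceil r/\beta\rceil$. Call an array \emph{$\sigma$-solid} if $\sel_\sigma(B(S-R))$ has the same value for all $R$ with $|R|\le2r$. Two solid arrays at distance at most $2r$ have the same value, as we see by taking $R$ to be the set of cells where they differ. We may therefore define $g_\sigma(S')$ to be the value of any $\sigma$-solid array within distance $r$ of $S'$, and $\bot$ if there is none. Then $g_\sigma$ has radius at least $r$ at every $\sigma$-solid array.

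Let $\cU=B(S)$ and $\cC=\cG\cap\bigcap_{|R|\le2r}B(S-R)$. By \eqref{eq:good} and Lemma~\ref{lem:overlap}, $\E[K-|\cC|]\le8\beta K$. Also $|\cU\setminus\cC|\le K-|\cC|$. By Markov's inequality and Lemma~\ref{lem:seed}, for uniform $\sigma$ the array is solid with an accepted value with probability $1-O(\beta)$.

The algorithm makes $M$ coins $\xi$ from separate samples and outputs $g_{\Ext(\xi)}(S)$. By Lemma~\ref{lem:ext} it is $(r,O(\beta))$-stable. It uses $nm+O(M\log(M/\beta)/\gamma)$ samples, and $\log K=n\log m+\ell$, which gives the stated bound.
\end{proof}

\section{Stability on Unordered Data}\label{sec:sym}

So far our algorithms have drawn randomness from the order of the sample. On bit strings the empirical distribution alone is enough. A permutation-invariant algorithm withstands any reordering. It also withstands insertions and deletions, if it first pads or truncates its input to size $N$.

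\begin{theorem}[Permutation-Invariant Boosting]\label{thm:sym}
Let $\M$ be a $\gamma$-tolerant task on $\X=\{0,1\}^b$ with an $(n,\ell,\beta)$-source. For every integer $r\ge1$ it has a permutation-invariant $(r,O(\beta))$-stable algorithm on $r^2\poly(n,\ell,b,1/\gamma,1/\beta)$ samples.
\end{theorem}

If $D$ has few atoms, then the histogram of the sample has too little entropy to supply a seed. In that case, however, we can learn $D$ itself. The next lemma chooses stably between these two options.

\begin{lemma}[Learn or Extract]\label{lem:sym}
For all $k\ge1$ and all $N\ge r^2\poly(k,b,1/\gamma,1/\beta)$, there is a permutation-invariant map $\Psi$ on $\X^N$ whose value is either a distribution on $\X$ or a seed in $\{0,1\}^k$, such that for every $D$:
\begin{enumerate}
\item $\Pr[\rad_\Psi(S)<r]=O(\beta)$;
\item $\Psi(S)$ is a distribution $P$ with $d_{TV}(P,D)\ge\gamma$ with probability $O(\beta)$;
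\item $\Pr[\Psi(S)\in\Sigma]\le|\Sigma|/2^k+O(\beta)$ for every set $\Sigma$ of seeds.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be the least power of two with $\zeta:=b/q\le c\gamma^4/k^2$, for a small constant $c$. Put
\[
\theta=\frac1{2q^2},\qquad w=\Big\lceil\frac{kr}\beta\Big\rceil,\qquad N'=\Big\lceil\Big(\frac{kw}{\theta\beta}\Big)^2\Big\rceil,\qquad N\ge\frac{q^{14}N'}{\beta^4}.
\]
View $x\in\X$ as a polynomial over $\mathbb F_q$ of degree less than $b$. Evaluation at $a\in\mathbb F_q$ partitions $\X$ into $q$ \emph{buckets}. Two distinct strings share a bucket for at most a $\zeta$ fraction of the values $a$. For each of the $q^2$ buckets $A$, let $N_A$ be the number of samples in it. The \emph{profile} $\Pi$ of $S$ consists of the numbers
\[
\Pi_A=\min\{\lfloor N_A/(\theta N)\rfloor,\ 1/\theta-1\}.
\]
Call $A$ \emph{large} if $\Pi_A\ge1$. Call a distribution $P$ \emph{consistent} if $|P(A)-\theta\Pi_A|\le2\theta$ for every $A$. The empirical distribution is always consistent.

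If some $a$ has at least $k+1$ large buckets, take the first such $a$ and its first large buckets $A_1,\dots,A_{k+1}$. Output the seed with bits $\sigma_i=\lfloor N_{A_i}/w\rfloor\bmod2$ for $i\le k$. Otherwise output a consistent distribution, chosen as a function of $\Pi$ alone.

\emph{The profile is stable.} A binomial variable with $N$ trials and any success probability takes each value in $[\theta N/2,(1-\theta/2)N]$ with probability $O(1/\sqrt{\theta N})$. Put $u=q^2\sqrt{N'}/\beta$, so that $r\le u\le\theta N/2$. The probability that some $N_A$ lies within $u$ of one of the thresholds $\theta N,2\theta N,\dots,(1-\theta)N$ is $O(q^5u/\sqrt N)=O(\beta)$. Outside this event $\Pi$ has radius at least $r$.

Let $S'$ be obtained from $S$ by resampling its last $N'$ entries. Each count changes by at most $\sqrt{N'}$ in expectation. By Markov's inequality, all counts change by at most $u$ except with probability $\beta$. So $\Pi(S)=\Pi(S')$ with probability $1-O(\beta)$. By Chebyshev's inequality, with probability $1-O(\beta)$ we also have $|N_A/N-D(A)|\le\theta/2$ for all $A$, in both samples. Then $D$ is consistent, and every large bucket has mass at least $\theta/2$.

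\emph{Learning.} Suppose no $a$ has $k+1$ large buckets, and let $P$ be consistent. For every $a$, all but $2q\theta\le\zeta$ of the mass of $P$ lies in $k$ buckets. Restrict $P$ to its atoms of mass less than $\sqrt\zeta$, and let $\mu$ be their total mass. For this restriction, the sum of the squared bucket masses is at least $(\mu-\zeta)_+^2/k$ for every $a$. Its average over $a$ is at most $\sqrt\zeta+\zeta$. Hence $\mu=O(\sqrt k\,\zeta^{1/4})$.

The $P$-mass of the bucket containing $x$, averaged over $a$, lies in $[P(x),P(x)+\zeta]$. So two consistent distributions differ by at most $4\theta+\zeta\le3\zeta$ at each point. At most $2/\sqrt\zeta$ points have mass at least $\sqrt\zeta$ under one of them. Their $\ell_1$ distance is therefore at most $6\sqrt\zeta+O(\sqrt k\,\zeta^{1/4})<\gamma$. This proves the second item.

\emph{Extraction.} Condition on a sample $S'$ whose profile selects buckets $A_1,\dots,A_{k+1}$, each of mass at least $\theta/2$. The last $N'$ entries of $S$ are still independent draws from $D$. Reveal in turn how many of them fall in $A_1,\dots,A_k$. Given the earlier numbers, each is binomial with success probability in $[\theta/2,1-\theta/2]$. Its number of trials is at least the number of these entries that fall in $A_{k+1}$, which is at least $\theta N'/4$ except with probability $O(\beta/k)$.

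A binomial variable with such parameters is unimodal and has largest point mass $O(1/(\theta\sqrt{N'}))$. Shifting it by $j$ moves its law by at most $j$ times this amount in total variation. So its residue modulo $2w$ is within $O(w/(\theta\sqrt{N'}))=O(\beta/k)$ of uniform. It follows that the vector $(N_{A_i}(S)\bmod2w)_{i\le k}$ is within $O(\beta)$ of uniform. For a uniform vector the bits $\sigma_i$ are uniform, and $r$ edits can change one of them with probability at most $2kr/w\le2\beta$. Since $\Pi(S)=\Pi(S')$ with probability $1-O(\beta)$, the first and third items follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Take $m=\lceil n/\beta^2\rceil$ and $n_1=nm$. On arrays of $n_1$ samples define $h_\sigma(S)=\sel_\sigma(B(S))$, with seed length $k$ as in Lemma~\ref{lem:seed}. For independent arrays $S,S'$, let $\cU=B(S)\cup B(S')$ and $\cC=\cG\cap B(S)\cap B(S')$. By \eqref{eq:good} and Lemma~\ref{lem:overlap}, $\E[K-|\cC|]\le7\beta K$. Also $|\cU\setminus\cC|\le2(K-|\cC|)$. By Lemma~\ref{lem:seed}, $h_\sigma(S)$ and $h_\sigma(S')$ are the same accepted answer with probability $1-O(\beta)$. So all but an $O(\beta)$ fraction of the seeds are \emph{good}, meaning that $h_\sigma$ returns one accepted answer $y_\sigma$ with probability at least $3/4$. The set of good seeds depends only on $D$.

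For $S\in\X^N$, let $H_\sigma(S)$ be the most common value of $h_\sigma$ over all ordered $n_1$-tuples of distinct positions, with ties broken by the order on $\Y$. This is permutation-invariant. One edit changes the fraction of tuples giving $y_\sigma$ by at most $n_1/N$. By McDiarmid's inequality, that fraction is at least $2/3$ for all good seeds at once, except with probability $2^k\exp(-N/(72n_1^2))$. Take $N$ as in Lemma~\ref{lem:sym}, and large enough that this probability is at most $\beta$ and $rn_1/N<1/6$. Then with probability $1-\beta$, every good seed has $H_\sigma(S)=y_\sigma$ with radius at least $r$.

The algorithm computes $\Psi(S)$. It outputs $y_P$ if the result is a distribution $P$, and $H_\sigma(S)$ if the result is a seed $\sigma$. Lemma~\ref{lem:sym} and a union bound finish the proof. No independence between the seed and the sample is needed.
\end{proof}

\section{Stability and DP Complexity}\label{sec:dp}

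The following is propose-test-release \cite{DL,TS}, with its probabilities chosen to waste no random bits.

\begin{lemma}\label{lem:ptr}
Let $\varepsilon>0$ and $0<\delta<1$. For every $f:\X^N\to\Y$ there is an $(\varepsilon,\delta)$-DP algorithm with $\lceil\log(1/\delta)\rceil$ random bits that outputs $f(S)$ with certainty whenever $\rad_f(S)\ge4+2\ln(1/\delta)/\varepsilon$.
\end{lemma}
\begin{proof}
Let $L=2^{\lceil\log(1/\delta)\rceil}$. Put $a_0=0$ and $a_{t+1}=\min\{L/2,\lfloor e^\varepsilon a_t\rfloor+1\}$, up to the first index $t_0$ with $a_{t_0}=L/2$. Then $t_0\le2+\ln(1/\delta)/\varepsilon$. Extend the sequence by $a_{2t_0-t}=L-a_t$ for $t\le t_0$, and by $a_t=L$ for $t>2t_0$. For every $t$,
\[
0\le a_{t+1}-a_t\le(e^\varepsilon-1)\min\{a_t,\ L-a_{t+1}\}+1 .
\]
Output $f(S)$ with probability $a_{\rad_f(S)}/L$, and $\bot$ otherwise. If two neighboring samples have different values of $f$, then both have radius zero and both give $\bot$. If they have the same value, then their radii differ by at most one. Privacy then follows from the displayed inequality and $1/L\le\delta$.
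\end{proof}

Call a task \emph{unbounded} if no finite subset of $\Y$ meets every $G_D$.

\begin{corollary}[DP Complexity]\label{cor:dp}
Let $\M$ be weakly $\gamma$-tolerant and have an $(n,\ell,\beta)$-source. Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Then
\[
C_{DP}(N,O(\beta),\varepsilon,\delta)\le\lceil\log(1/\delta)\rceil\qquad\text{for}\qquad N=\tilde O\Big(\frac{(n+\ell)^3\log^2(1/\delta)}{\gamma\beta^4\varepsilon^2}\Big).
\]
If $\lambda$ is finite, then $(n+\ell)^3/\beta^4$ may be replaced by $(n+\ell+\lambda)/\beta^2$. Conversely, every unbounded task has $C_{DP}(N,\beta',\varepsilon,\delta)\ge\lceil\log(1/\delta)\rceil$ for all $N$ and all $\beta'<1$.
\end{corollary}
\begin{proof}
For the upper bound, combine Theorem~\ref{thm:boost} and Lemma~\ref{lem:ptr}. For the lower bound, suppose an algorithm uses fewer bits. Then every output in the support of $\mathcal A(S)$ has probability greater than $\delta$. By privacy it lies in the support of $\mathcal A(S')$ for every neighbor $S'$. So all samples have the same finite support, and this set meets every $G_D$.
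\end{proof}

\section{The Deterministic Stability of Agnostic Learning}\label{sec:pac}

Let $H\subseteq\{0,1\}^X$. In agnostic learning with excess error $\alpha$, the data domain is $X\times\{0,1\}$. A function $h:X\to\{0,1\}$ is accepted if its error under $D$ is at most $\mathrm{OPT}+\alpha$, where $\mathrm{OPT}$ is the infimum of the error over $H$. This task is $(\alpha/3)$-tolerant: take $y_P$ to be any $(\alpha/3)$-optimal hypothesis for $P$.

\begin{theorem}[Stable Agnostic Learning]\label{thm:pac}
Let $H$ have Littlestone dimension $d\ge1$, and let $0<\alpha<1/2$ and $0<\beta<1$.
\begin{enumerate}
\item If $d<\infty$, there is an $(r,\beta)$-stable agnostic learner with $\tilde O(r^2)\poly(d,1/\alpha,1/\beta)$ samples.
\item If $d<\infty$, there is an $(\varepsilon,\delta)$-DP agnostic learner with error probability $\beta$ that uses $\lceil\log(1/\delta)\rceil$ random bits and $\poly(d,1/\alpha,1/\beta,1/\varepsilon,\log(1/\delta))$ samples. If $H$ is infinite, then no sample size allows fewer bits.
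\item If $d=\infty$ and $\alpha\le1/32$, there is no $(1,\beta)$-stable learner, even for realizable distributions.
\end{enumerate}
\end{theorem}

We use two known results.

\begin{theorem}[\cite{GGKM}, as stated in \cite{GKM21}]\label{thm:list}
If $d<\infty$, there is an algorithm on $(d/\alpha)^{O(1)}$ samples that outputs a list of at most $\exp((d/\alpha)^{O(1)})$ hypotheses, with the following property. For every realizable $D$, some fixed hypothesis of error at most $\alpha$ is on the list with probability at least $\eta=\Omega(1/d)$.
\end{theorem}

\begin{theorem}[\cite{BLM,ALMM}]\label{thm:almm}
Suppose there are $n$, $\eta>0$ and a learner on $n$ samples that, for every realizable $D$, outputs some fixed hypothesis of error at most $1/32$ with probability at least $\eta$. Then $d<\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pac} (Items 1 and 2)]
We build a source with $n$ and $\ell$ polynomial in $d$, $1/\alpha$ and $\log(1/\beta)$. The construction combines the reduction of \cite{HKLM}, as used in \cite{HM}, with sparse selection \cite{GKM20}.

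Apply Theorem~\ref{thm:list} with error $\alpha/8$. Make the list deterministic by keeping the hypotheses that appear with probability at least $\eta/2$ over the coins. The bound on its size grows by a factor of $2/\eta$, and the fixed hypothesis still appears with probability at least $\eta/2$.

Given a block of samples from an arbitrary $D$, run this algorithm on all labelings of the points and take the union of the lists. The union has size at most $L=\exp(\poly(d/\alpha))$. One of the labelings comes from a fixed $(\alpha/8)$-optimal member of $H$. So a fixed hypothesis $h_D$ of error at most $\mathrm{OPT}+\alpha/4$ lies in the union with probability at least $\eta/2$.

Do this in $m$ blocks. In each block, use fresh samples to discard the hypotheses whose empirical error exceeds the best empirical error in $H$ by more than $\alpha/2$. The VC dimension of $H$ is at most $d$. So $O((d+\log(Lm/\beta))/\alpha^2)$ fresh samples per block make all these estimates accurate to $\alpha/8$, except with probability $\beta/4$. In that case $h_D$ is never discarded, and every surviving hypothesis is accepted.

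Let $\nu(h)$ be the number of blocks in which $h$ survives. Let $n$ be the total sample size and $\delta_0=\beta^2/n$. Give weight $e^{\nu(h)/4}$ to each $h$ with $\nu(h)\ge1$, give weight $8L/\delta_0$ to $\bot$, and sample in proportion to weight. An edit adds at most $L$ hypotheses and removes at most $L$, each of weight $e^{1/4}$. It changes every other weight by a factor of at most $e^{1/4}$, and so changes the total by a factor of at most $e^{1/2}$. The algorithm is therefore $(1,\delta_0/4)$-DP.

Choose $m=O(\eta^{-1}\log(L/(\beta\delta_0)))$ large enough. This is possible with $m$ polynomial, since $\log(1/\delta_0)$ grows only logarithmically in $m$. Then $h_D$ appears in at least $\eta m/4$ blocks except with probability $\beta/4$. If also the estimates are accurate, $\bot$ has probability at most $\beta/4$. The output distribution has support of size at most $mL+1$. As in \cite{CSV}, rounding its probabilities to multiples of $2^{-\ell}$, with $\ell=O(\log(mL/\delta_0))$, moves it by at most $\delta_0/8$ in total variation. The result is an $(n,\ell,\beta)$-source. Both upper bounds now follow from Theorem~\ref{thm:boost} and Corollary~\ref{cor:dp}, after rescaling $\beta$.

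For optimality we show that the task is unbounded when $H$ is infinite. Suppose a finite set $F$ meets every $G_D$. Let $x,x'$ be points that no member of $F$ separates. If some $h\in H$ separated them, then every member of $F$ would have error $1/2>\alpha$ on the uniform distribution over $(x,h(x))$ and $(x',h(x'))$, which is realizable. So every $h\in H$ is constant on the cells of a fixed finite partition, and $H$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac} (Item 3)]
Let $f$ be $(1,\beta)$-stable on $n$ samples, where we may assume $n\ge2$. Fix a realizable $D$. Let $V_y=f^{-1}(y)$, let $W_y$ be the set of points of $V_y$ with radius at least one, and let $w_y=D^n(W_y)$. The Loomis--Whitney inequality for product measures \cite{Fin} bounds $w_y^{n-1}$ by the product of the measures of the $n$ projections of $W_y$ that forget one coordinate. The cylinder over each projection lies in $V_y$. Hence $D^n(V_y)\ge w_y^{1-1/n}$. With $w^*=\max_{y\in G_D}w_y$, we get
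\[
1\ge\sum_{y\in G_D}w_y^{1-1/n}\ge(1-\beta)(w^*)^{-1/n}.
\]
So some accepted hypothesis is output with probability at least $(1-\beta)^n$. This bound does not depend on $D$, and Theorem~\ref{thm:almm} gives $d<\infty$.
\end{proof}

\end{document}
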